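\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathrsfs,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{A reverse spread lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spread lemma finds a member of a spread family inside a random set with independent elements. We prove an inclusion in the other direction. Let $\bH$ be any $p$-spread random subset of an $N$-element set, with $p\le1/2$, that contains each element with probability at least $p/\kappa$, and suppose $n=pN\to\infty$. Then the union of $O(\kappa\log(\kappa n))$ independent copies of $\bH$ can be coupled to contain a $p$-biased random set with high probability. If $\kappa=n^{o(1)}$, then $(1+o(1))\kappa\log n$ copies suffice, and the constant $1$ is optimal as $\kappa\to\infty$.

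It follows that the spread lemma holds for dependent noise formed from logarithmically many (in $N$) independent samples of any spread measure with bounded $\kappa$. For an arbitrary random set, we determine up to a logarithmic factor how many samples are needed to cover a product set. Under an entropy hypothesis, satisfied by random matroid bases, Latin squares and Steiner systems, the product set can be taken to have nearly the full density of the union. The proofs follow the posterior of a spread set as a random part of it is revealed.
\end{abstract}

\maketitle

\section{Introduction}

The spread lemma was introduced by Alweiss, Lovett, Wu and Zhang \cite{ALWZ} in their work on sunflowers. Frankston, Kahn, Narayanan and Park \cite{FKNP} sharpened it to prove the fractional Kahn--Kalai conjecture of Talagrand \cite{Tal}, and Park and Pham \cite{PP} then proved the full conjecture. Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ} recast the lemma as a fact about Bayesian inference, with a spread signal hidden in product noise. Recent work of Li \cite{Li}, Fang and Wang \cite{FW}, and Park and Talagrand \cite{PT} has made the comparison more direct. In particular, a suitable random thinning of a spread set is now known to be stochastically dominated by a product measure.

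All of these results place a spread set \emph{below} a product set. This paper asks whether a product set also lies below spread sets. If it does, then the noise in the spread lemma need not have independent elements, and increasing properties of binomial random graphs and hypergraphs pass to dependent models about which little besides spread is known.

One sample is not enough. The edges of a binomial random graph of density $p$ that cross a uniformly random bipartition form a $p$-spread set with marginals $p/2$, and this set has no odd cycle. We show that logarithmically many independent samples are always enough, and we find the best constant.

\subsection{The reverse spread lemma}
Throughout, $X$ is a set of $N$ elements and logarithms are natural. For a vector $p\in(0,\infty)^X$ we write $p^S=\prod_{x\in S}p_x$ and $p(S)=\sum_{x\in S}p_x$. A number is identified with a constant vector. For $r\in(0,1)^X$, let $\Q_r$ be the law of the random set that contains each $x$ independently with probability $r_x$.

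\begin{definition}\label{d:spread}
A random subset $\bH$ of $X$ is \emph{$p$-spread} if $\PP(S\subseteq\bH)\le p^S$ for all $S\subseteq X$. A random subset $\bW$ of $X$ \emph{$\eta$-covers} $\Q_r$ if it can be coupled with $\bV\sim\Q_r$ so that
\[
\PP(x\notin\bW\mid x\in\bV)\le\eta\qquad\text{for every }x\in X\,.
\]
\end{definition}

What is called $R$-spread in \cite{MNSZ} is $(1/R)$-spread here. If $\bW$ $\eta$-covers $\Q_r$, then $\bV\subseteq\bW$ with probability at least $1-\eta\,r(X)$. In particular $\PP(\bW\in\mathscr F)\ge\Q_r(\mathscr F)-\eta\,r(X)$ for every increasing family $\mathscr F$. Our main result is the following.

\begin{theorem}[reverse spread lemma]\label{thm:main}
Let $\kappa\ge1$, and let $\bH_1,\dots,\bH_m$ be independent $p$-spread subsets of $X$ with $\PP(x\in\bH_i)\ge p_x/\kappa$ for all $i$ and $x$. Let $L>0$ and $0<r_x\le1-e^{-Lp_x}$. Then for every $\epsilon\in(0,1/3)$, the union $\bH_1\cup\dots\cup\bH_m$ $\eta$-covers $\Q_r$, where
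\begin{equation}\label{e:eta}
\eta=(e\kappa)^{c_\epsilon L}\Big(1-\frac{1-3\epsilon}{\kappa}\Big)^m\,,\qquad c_\epsilon=\frac{16\log(1/\epsilon)}{\epsilon^3}\,.
\end{equation}
\end{theorem}

The basic case is $r=p\in(0,1/2]^X$, where we may take $L=2$. Suppose that $n=p(X)\to\infty$. By \eqref{e:eta}, the union contains $\bV\sim\Q_p$ with probability $1-o(1)$ when the number of samples is as follows.
\begin{enumerate}[(i)]
\item For every $\kappa$, it suffices to take $C\kappa\log(\kappa n)$ samples, with $C$ universal.
\item For $\kappa=n^{o(1)}$, it suffices to take $(1+o(1))\kappa\log n$. For fixed $\kappa>1$, it suffices to take $(1+o(1))\log n/\log\frac{\kappa}{\kappa-1}$.
\item For $\kappa=1$, it suffices to take $5\log n/\log\log n$. (Use $\epsilon=(\log n)^{-1/4}$.)
\end{enumerate}
Case (iii) is that of a negatively correlated set, meaning one that is spread with respect to its own marginals. In \S\ref{ss:examples} we show that the constant in (ii) is optimal, both for fixed $\kappa$ and as $\kappa\to\infty$. We also show that (iii) has the right order, and that the term $\kappa\log\kappa$ in (i) is needed up to a factor $\log\log\kappa$.

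\subsection{Thresholds}
Spread is also necessary for covering, so Theorem~\ref{thm:main} gives a statement of Kahn--Kalai type for \emph{every} random set $\bH$. Fix $p\in(0,1/2]^X$. Let $m_\eta$ be the least $m$ such that the union of $m$ independent copies of $\bH$ $\eta$-covers $\Q_p$. Let $\kappa_*$ be the least $\kappa$ such that $\bH$ can be coupled with a $p$-spread set $\bH'\subseteq\bH$ satisfying $\PP(x\in\bH')\ge p_x/\kappa$ for all $x$. Then $1/\kappa_*$ is the value of a linear program that involves only one sample. If all marginals of $\bH$ are positive, then $1\le\kappa_*<\infty$.

\begin{corollary}\label{c:threshold}
For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every $\bH$ with positive marginals, every $p\in(0,1/2]^X$ and every $\eta\in(0,1)$,
\[
(1-\eta)\,\kappa_*\le m_\eta\le(1+\epsilon)\,\kappa_*\log(1/\eta)+C_\epsilon\,\kappa_*\log(e\kappa_*)\,.
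\]
\end{corollary}

Next we recall the spread lemma, in the form stated in \cite{MNSZ}. There is a universal constant $C_0$ with the following property. If $\mathscr A$ is a family of sets of size at most $k$, with $k\ge2$, that supports a $q$-spread measure, and if $r\ge C_0q\log k$, then $\bV\sim\Q_r$ contains a member of $\mathscr A$ with probability at least $0.9$. Theorem~\ref{thm:main} removes the need for product noise.

\begin{corollary}[spread lemma with dependent noise]\label{c:noise}
There is a universal constant $C$ with the following property. Let $p,q>0$ be numbers. Let $\mathscr A$ be a family of subsets of $X$ of size at most $k$, with $k\ge2$, that supports a $q$-spread measure. Let $\bH_1,\dots,\bH_m$ be as in Theorem~\ref{thm:main}. If
\[
m\ge C\kappa\Big(\log(2N)+\frac qp\,\log(e\kappa)\log k\Big)\,,
\]
then $\bH_1\cup\dots\cup\bH_m$ contains a member of $\mathscr A$ with probability at least $0.8$. Conversely, for any $m$, if this union contains a member of some family with probability at least $1/2$, then that family supports a $2mp$-spread measure.
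\end{corollary}

The term $\log(2N)$ cannot be replaced by $\log k$; see \S\ref{ss:examples}.

\subsection{Covering at nearly full density}
In Theorem~\ref{thm:main} the product set may be much sparser than the union. The same method gives a product set of nearly the full density, under a hypothesis that is weaker than spread. We write $\Ent$ for Shannon entropy.

\begin{theorem}\label{thm:dense}
Let $\bH$ have marginals $a_x=\PP(x\in\bH)>0$, and suppose that for some $b\ge0$,
\begin{equation}\label{e:entropy}
\Ent(\bH\cap I)\ge\sum_{x\in I}a_x\Big(\log\frac1{a_x}-b\Big)\qquad\text{for all }I\subseteq X\,.
\end{equation}
Let $\epsilon\in(0,1/2)$. Then the union of $m$ independent copies of $\bH$ $\eta$-covers $\Q_r$, where
\[
r_x=1-e^{-(1-2\epsilon)ma_x}\,,\qquad\eta=\exp\Big(-\frac{\epsilon^2m}{2e^{(b+1)/\epsilon}}\Big)\,.
\]
Condition \eqref{e:entropy} holds with $b=\log\kappa$ if $\bH$ is $\kappa a$-spread. If the law of $\bH$ is invariant under a group acting transitively on $X$, then it is enough to assume \eqref{e:entropy} for $I=X$.
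\end{theorem}

The union has marginals $1-(1-a_x)^m$, so this density is nearly the largest possible when the $a_x$ are small. Suppose $\bH$ is uniform on a family of $k$-sets that is invariant under a transitive group. Then the hypothesis says only that the family has at least $(e^{-b}N/k)^k$ members, and no information about correlations is needed.

\begin{corollary}\label{c:examples}
Let $N\ge2$, and let $\bH$ be one of the following, with positive marginals $a_x$:
\begin{enumerate}[\upshape(a)]
\item a negatively correlated set, or a set whose generating polynomial is log-concave on the positive orthant, such as a uniformly random basis of any matroid;
\item a uniformly random Latin square of order $v$, viewed as a subset of $[v]^3$;
\item a uniformly random Steiner system $S(t,\ell,v)$, viewed as a set of $\ell$-subsets of $[v]$, where $t<\ell$ are fixed and $v$ is large and satisfies the divisibility conditions.
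\end{enumerate}
Let $\epsilon\in(0,1/2)$ and $m\ge C\log N$, where $C$ depends only on $\epsilon$ and, in case \textup{(c)}, on $t$ and $\ell$. Then the union of $m$ independent copies of $\bH$ can be coupled to contain $\bV\sim\Q_r$, where $r_x=1-e^{-(1-2\epsilon)ma_x}$, with probability at least $1-1/N$.
\end{corollary}

Section~\ref{s:proof} proves Theorem~\ref{thm:main}, and Section~\ref{s:rest} proves the other statements. Section~\ref{s:comments} discusses earlier work and gives the examples.

\section{Proof of Theorem~\ref{thm:main}}\label{s:proof}

We observe a sparse random part of each sample, one element of $X$ at a time, and build $\bV$ from what we see. Each sample offers the element $x$ to $\bV$ at a rate proportional to the posterior probability of $x$ at the moment it is examined. The offers from different samples are independent, so their sum is unlikely to be small, unless its mean comes from rare large values. The next theorem rules this out.

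Given $\bH$ and $\delta\in(0,1)$, toss independent coins for the elements of $X$, each showing heads with probability $\delta$. Let $\bS$ be the set of elements of $\bH$ whose coins show heads. For a linear order $\sigma$ on $X$, define the posterior probabilities
\begin{equation}\label{e:rho}
\rho_x^\sigma=\PP\big(x\in\bH\;\big|\;\bS\cap\{y:y<_\sigma x\}\big)\,.
\end{equation}

\begin{theorem}\label{thm:medium}
Let $\bH$ be $p$-spread with marginals $a_x\ge p_x/\kappa$. Let $\epsilon\in(0,1)$ and
\begin{equation}\label{e:delta}
\delta=\frac{\epsilon^3}{16\log(e\kappa)}\,.
\end{equation}
There is a random order $\sigma$, independent of $(\bH,\bS)$, such that
\[
\E\min\big\{\rho^\sigma_x,(1+\epsilon)p_x\big\}\ge(1-\epsilon)a_x\qquad\text{for every }x\in X\,.
\]
\end{theorem}

Since $\E\rho_x^\sigma=a_x$, the theorem says that almost nothing is lost by truncating the posterior just above the spread parameter. This is the source of the sharp constant. We prove Theorem~\ref{thm:medium} in \S\ref{ss:posterior}--\S\ref{ss:order}, keeping its notation and hypotheses, and deduce Theorem~\ref{thm:main} in \S\ref{ss:main}.

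\subsection{The posterior after a sparse observation}\label{ss:posterior}
Conditioning on $\bS$ can destroy spread. The damage is confined to a single prefactor, which is small on average. For $S$ in the support of $\bS$, put
\[
\Lambda(S)=\frac{\delta^{|S|}p^S}{\PP(\bS=S)}\,.
\]

\begin{lemma}\label{l:prefactor}
If $T\cap S=\varnothing$, then $\PP(T\subseteq\bH\mid\bS=S)\le\Lambda(S)\,p^T$. Moreover,
\[
\E\log\Lambda(\bS)\le\delta\log(e\kappa)\,a(X)\,.
\]
\end{lemma}

\begin{proof}
If $\bS=S$ and $T\subseteq\bH$, then $S\cup T\subseteq\bH$ and all coins of $S$ show heads. This has probability at most $\delta^{|S|}p^Sp^T$, so the first claim follows from Bayes's rule.

The binary entropy function satisfies
\begin{equation}\label{e:binary}
h(t)=t\log\frac1t+(1-t)\log\frac1{1-t}\le t\log\frac et\,.
\end{equation}
Since $\PP(x\in\bS)=\delta a_x$, subadditivity of entropy gives
\[
\E\log\Lambda(\bS)=\Ent(\bS)+\sum_x\delta a_x\log(\delta p_x)
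\le\sum_x\delta a_x\log\frac{ep_x}{a_x}\le\delta\log(e\kappa)\,a(X)\,.\qedhere
\]
\end{proof}

\subsection{The cost of truncation}
We now prove the conclusion of Theorem~\ref{thm:medium} on average over $x$, for an arbitrary fixed order.

\begin{lemma}\label{l:average}
For every fixed order $\sigma$ and every initial segment $I$ of $\sigma$,
\[
\sum_{x\in I}\E\min\big\{\rho^\sigma_x,(1+\epsilon)p_x\big\}\ge(1-\epsilon)\,a(I)\,.
\]
\end{lemma}

\begin{proof}
The set $\bH\cap I$ satisfies our hypotheses on the ground set $I$, and it has the same posteriors $\rho_x=\rho_x^\sigma$ for $x\in I$. We may therefore assume $I=X$. Let
\[
\bU=\{x:\rho_x>(1+\epsilon)p_x\}\,,\qquad w=\E\sum_{x\in\bU}\rho_x\,.
\]
It suffices to show that $w\le\epsilon\,a(X)$.

The event $\{x\in\bU\}$ is determined by the part of $\bS$ that precedes $x$. Hence $\PP(x\in\bH\cap\bU)=\E[\rho_x\mathbf 1\{x\in\bU\}]$, and the coin of $x$ is independent of the event $\{x\in\bH\cap\bU\}$. Writing $Z=|\bH\cap(\bU\setminus\bS)|$, we obtain
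\begin{equation}\label{e:means}
\E Z=(1-\delta)w\,,\qquad\E\,p(\bU)\le\frac w{1+\epsilon}\,,
\end{equation}
where the second bound follows from the definition of $\bU$.

The set $\bU$ is a function of $\bS$, so Lemma~\ref{l:prefactor} gives
\[
\E\big[(1+\epsilon)^Z\,\big|\,\bS\big]=\sum_{T\subseteq\bU\setminus\bS}\epsilon^{|T|}\,\PP(T\subseteq\bH\mid\bS)
\le\Lambda(\bS)\prod_{x\in\bU}(1+\epsilon p_x)\le\Lambda(\bS)\,e^{\epsilon p(\bU)}\,.
\]
Take logarithms, apply Jensen's inequality conditionally on $\bS$, and then take expectations. By \eqref{e:means} and Lemma~\ref{l:prefactor},
\begin{equation}\label{e:w}
w\Big((1-\delta)\log(1+\epsilon)-\frac\epsilon{1+\epsilon}\Big)\le\delta\log(e\kappa)\,a(X)=\frac{\epsilon^3}{16}\,a(X)\,.
\end{equation}
Put $y=\epsilon/(1+\epsilon)\ge\epsilon/2$. Then $\log(1+\epsilon)-y=-\log(1-y)-y\ge y^2/2\ge\epsilon^2/8$. Also $\delta\log(1+\epsilon)\le\epsilon^2/16$. The factor multiplying $w$ in \eqref{e:w} is therefore at least $\epsilon^2/16$, and $w\le\epsilon\,a(X)$.
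\end{proof}

\subsection{Randomizing the order}\label{ss:order}
An average bound is not enough, because the same elements could fail in every sample. Lemma~\ref{l:average} holds for all initial segments, and this lets us distribute the failures evenly.

\begin{lemma}\label{l:minimax}
Suppose real numbers $g_x(\sigma)$ are given for all $x\in X$ and all orders $\sigma$, and that $\sum_{x\in I}g_x(\sigma)\ge0$ whenever $I$ is an initial segment of $\sigma$. Then there is a random order $\sigma$ with $\E g_x(\sigma)\ge0$ for every $x$.
\end{lemma}

\begin{proof}
By the minimax theorem for finite games, it suffices to find, for each probability vector $\omega$ on $X$, an order $\sigma$ with $\sum_x\omega_xg_x(\sigma)\ge0$. Let $\sigma$ list the elements by nonincreasing weight. Each set $\{x:\omega_x>t\}$ is then an initial segment, so
\[
\sum_x\omega_xg_x(\sigma)=\int_0^\infty\sum_{x:\,\omega_x>t}g_x(\sigma)\,dt\ge0\,.\qedhere
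\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:medium}]
For a fixed order $\sigma$, put $g_x(\sigma)=\E\min\{\rho_x^\sigma,(1+\epsilon)p_x\}-(1-\epsilon)a_x$. Apply Lemmas~\ref{l:average} and~\ref{l:minimax}, and draw the resulting order independently of $(\bH,\bS)$.
\end{proof}

\subsection{Proof of the main theorem}\label{ss:main}
It remains to turn posterior probabilities into a set whose law is exactly $\Q_r$. The next lemma does not use spread. It is a discrete version of a known time-change construction; see \S\ref{ss:earlier}.

\begin{lemma}\label{l:coupling}
Let $\bS_1,\dots,\bS_m$ be random subsets of $X$ and $\sigma_1,\dots,\sigma_m$ random orders, all mutually independent. Put
\[
u_{i,x}=\PP\big(x\in\bS_i\;\big|\;\sigma_i,\ \bS_i\cap\{y:y<_{\sigma_i}x\}\big)\,.
\]
For any $r\in(0,1)^X$, using additional independent randomness, one can construct $\bV\sim\Q_r$ such that for every $x$,
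\[
\PP\Big(x\notin\bigcup_{i=1}^m\bS_i\;\Big|\;x\in\bV\Big)\le\PP\Big(\sum_{i=1}^mu_{i,x}<\log\frac1{1-r_x}\Big)\,.
\]
\end{lemma}

\begin{proof}
Reveal the orders first. Then visit the pairs $(i,x)$, taking $i=1,\dots,m$ in turn and, for each $i$, taking $x$ in the order $\sigma_i$. At step $(i,x)$, reveal whether $x\in\bS_i$, and reveal an independent uniform variable $\xi_{i,x}\in[0,1]$. By independence, the conditional probability that $x\in\bS_i$, given everything revealed earlier, is $u_{i,x}$.

We maintain a vector $M\in[0,1]^X$, initially equal to $r$. Step $(i,x)$ changes only the coordinate $M_x$, and it does nothing if $M_x\in\{0,1\}$. Otherwise let $z=\min\{u_{i,x},M_x\}<1$. We \emph{accept} if $x\in\bS_i$ and $\xi_{i,x}u_{i,x}\le z$, an event of conditional probability $z$. We then update
\[
M_x\leftarrow\begin{cases}1&\text{if we accept,}\\ (M_x-z)/(1-z)&\text{otherwise.}\end{cases}
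\]
Let $M^*$ be the final vector. Conditionally on everything so far, put each $x$ in $\bV$ independently with probability $M^*_x$.

Each update changes one coordinate and preserves its conditional mean. So for every $T\subseteq X$ the product $\prod_{x\in T}M_x$ is a martingale, and
\[
\PP(T\subseteq\bV)=\E\prod_{x\in T}M^*_x=r^T\,.
\]
These probabilities determine the law of $\bV$, so $\bV\sim\Q_r$.

Now suppose $x\notin\bigcup_i\bS_i$. No step accepts $x$, so $M_x$ never increases and $M_x^*\le r_x$. If in addition $M_x^*>0$, then $z=u_{i,x}<M_x$ at every step $(i,x)$, and that step divides $1-M_x$ by $1-u_{i,x}$. In this case
\[
1-r_x=(1-M_x^*)\prod_{i=1}^m(1-u_{i,x})<\exp\Big(-\sum_{i=1}^mu_{i,x}\Big)\,.
\]
It follows that
\[
\PP\Big(x\in\bV\setminus\bigcup_i\bS_i\Big)=\E\Big[M_x^*\,\mathbf 1\Big\{x\notin\bigcup_i\bS_i\Big\}\Big]
\le r_x\,\PP\Big(\sum_iu_{i,x}<\log\frac1{1-r_x}\Big)\,.
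\]
Dividing by $r_x=\PP(x\in\bV)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta$ as in \eqref{e:delta}. Independently for each $i$, form the thinned set $\bS_i\subseteq\bH_i$ and draw the order $\sigma_i$ given by Theorem~\ref{thm:medium}. Write $\rho_{i,x}$ for the corresponding posteriors \eqref{e:rho}. In the notation of Lemma~\ref{l:coupling} we have $u_{i,x}=\delta\rho_{i,x}$.

Fix $x$, and let
\[
Y_i=\min\Big\{\frac{\rho_{i,x}}{(1+\epsilon)p_x},\,1\Big\}\,.
\]
These variables are independent and lie in $[0,1]$. By Theorem~\ref{thm:medium}, $\E Y_i\ge(1-\epsilon)/((1+\epsilon)\kappa)$. Convexity gives $\epsilon^y\le1-(1-\epsilon)y$ for $y\in[0,1]$, so
\[
\E\,\epsilon^{Y_i}\le1-\frac{(1-\epsilon)^2}{(1+\epsilon)\kappa}\le1-\frac{1-3\epsilon}\kappa\,.
\]
By assumption, $\log(1/(1-r_x))\le Lp_x$. Hence the event $\sum_iu_{i,x}<\log(1/(1-r_x))$ implies $\sum_iY_i<L/\delta$. By Markov's inequality, the latter has probability at most
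\[
\epsilon^{-L/\delta}\prod_{i=1}^m\E\,\epsilon^{Y_i}\le(e\kappa)^{c_\epsilon L}\Big(1-\frac{1-3\epsilon}\kappa\Big)^m\,.
\]
The theorem now follows from Lemma~\ref{l:coupling}, because $\bS_i\subseteq\bH_i$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:dense} and the corollaries}\label{s:rest}

\subsection{Thresholds}

\begin{proof}[Proof of Corollary~\ref{c:threshold}]
For the upper bound, take independent copies of a pair $\bH'\subseteq\bH$ that attains $\kappa_*$. Apply Theorem~\ref{thm:main} to the copies of $\bH'$, with $r=p$, with $L=2$, and with the parameter $\epsilon'$ defined by $1-3\epsilon'=1/(1+\epsilon)$. The right side of \eqref{e:eta} is at most $\eta$ as soon as
\[
m\ge(1+\epsilon)\kappa_*\big(\log(1/\eta)+2c_{\epsilon'}\log(e\kappa_*)\big)\,.
\]
The cost of rounding up to an integer is absorbed into $C_\epsilon$.

For the lower bound, let $m=m_\eta$ and take a coupling of $(\bH_1,\dots,\bH_m)$ with $\bV\sim\Q_p$ that witnesses the covering. Let $J$ be an independent uniform element of $[m]$, and put $\bH'=\bV\cap\bH_J$. The set $\bH_J$ has the law of $\bH$. The set $\bH'$ is $p$-spread because it is contained in $\bV$. Finally,
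\[
\PP(x\in\bH')=\frac1m\sum_{i=1}^m\PP(x\in\bV\cap\bH_i)\ge\frac{(1-\eta)p_x}m\,.
\]
Hence $\kappa_*\le m/(1-\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:noise}]
Put $r=1-\exp(-2C_0q\log k)$. We first check that $\bV\sim\Q_r$ contains a member of $\mathscr A$ with probability at least $0.9$. Choose an integer $B>q$ so large that $r'=C_0q(\log k)/B\le1/2$. Lift a $q$-spread member of $\mathscr A$ to $X\times[B]$ by giving its elements independent uniform labels. The lifted set is $(q/B)$-spread. By the spread lemma, an $r'$-biased subset of $X\times[B]$ contains the lift of a member of $\mathscr A$ with probability at least $0.9$. Its projection to $X$ is a product set of density $1-(1-r')^B\le1-e^{-2r'B}=r$, which proves the claim.

Now apply Theorem~\ref{thm:main} with $\epsilon=1/6$ and $L=2C_0(q/p)\log k$. The probability that $\bV\not\subseteq\bigcup_i\bH_i$ is at most $N(e\kappa)^{c_{1/6}L}e^{-m/(2\kappa)}$. This is at most $0.1$ if $C$ is large enough.

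For the converse, take a union bound over the maps from $S$ to $[m]$. By independence, it gives $\PP(S\subseteq\bigcup_i\bH_i)\le(mp)^{|S|}$. Condition on the event that the union contains a member of the family, and select one such member. It contains any given nonempty set $S$ with probability at most $2(mp)^{|S|}\le(2mp)^{|S|}$.
\end{proof}

\subsection{Covering at nearly full density}
Here we observe each sample completely and truncate at a much higher level.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Define $\rho_x^\sigma$ by \eqref{e:rho} with $\bS=\bH$, and put $K=e^{(b+1)/\epsilon}$. Fix an order $\sigma$ and an initial segment $I$. The chain rule and \eqref{e:binary} give
\[
\Ent(\bH\cap I)=\sum_{x\in I}\E\,h(\rho_x^\sigma)\le\sum_{x\in I}\E\Big[\rho_x^\sigma\log\frac e{\rho_x^\sigma}\Big]\,.
\]
Let $\psi(y)=y\log y-y+1$. Since $\E\rho_x^\sigma=a_x$, comparison with \eqref{e:entropy} yields
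\[
\sum_{x\in I}a_x\,\E\,\psi(\rho_x^\sigma/a_x)\le(b+1)\,a(I)\,.
\]
The function $\psi$ is convex and nonnegative, with $\psi'(K)=\log K$. Hence $\psi(y)\ge(y-K)_+\log K$, and so
\begin{equation}\label{e:dense.average}
\sum_{x\in I}\E\min\{\rho_x^\sigma,Ka_x\}\ge(1-\epsilon)\,a(I)\,.
\end{equation}
By Lemma~\ref{l:minimax}, there is a random order with $\E\min\{\rho_x^\sigma,Ka_x\}\ge(1-\epsilon)a_x$ for every $x$. In the transitive case we instead apply a uniformly random symmetry to a fixed order. This gives the same conclusion, and it uses \eqref{e:dense.average} only for $I=X$.

Draw such an order independently for each sample, and let $\rho_{i,x}$ be the corresponding posteriors. Fix $x$ and put $Y_i=\min\{\rho_{i,x}/a_x,K\}$. These variables are independent and nonnegative, with $\E Y_i\ge1-\epsilon$ and $\E Y_i^2\le K\,\E Y_i\le K$. We have $e^{-t}\le1-t+t^2/2$ for $t\ge0$. With $\theta=\epsilon/K$, Markov's inequality therefore gives
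\[
\PP\Big(\sum_iY_i<(1-2\epsilon)m\Big)\le\exp\Big(\theta(1-2\epsilon)m-\theta(1-\epsilon)m+\frac{\theta^2Km}2\Big)=\exp\Big(-\frac{\epsilon^2m}{2K}\Big)\,.
\]
Lemma~\ref{l:coupling}, applied with $\bS_i=\bH_i$ and $u_{i,x}=\rho_{i,x}$, now gives the covering.

Finally, if $\bH$ is $\kappa a$-spread, then $\PP(\bH\cap I=S)\le(\kappa a)^S$ for all $S\subseteq I$. Taking logarithms and expectations gives \eqref{e:entropy} with $b=\log\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:examples}]
It suffices to verify the hypothesis of Theorem~\ref{thm:dense} with bounded $b$. Then $m\ge C\log N$ gives $\eta\le N^{-2}$, and the inclusion fails with probability at most $1/N$.

(a) A negatively correlated set is $a$-spread, so we can take $b=0$. Suppose instead that $g(z)=\E\prod_{x\in\bH}z_x$ is log-concave. The tangent plane to $\log g$ at the all-ones vector gives $g(z)\le\exp(\sum_xa_x(z_x-1))$. Take $z_x=1/a_x$ on $S$ and $z_x=1$ elsewhere. Then $\PP(S\subseteq\bH)/a^S\le g(z)\le e^{|S|}$, so we can take $b=1$. The generating polynomial of the bases of a matroid is log-concave by a theorem of Anari, Oveis Gharan and Vinzant \cite{AOV}.

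(b) Permuting rows, columns and symbols acts transitively on $[v]^3$. The marginals are $1/v$, and each square has $v^2$ entries. There are at least $(v!)^{2v}/v^{v^2}\ge(v/e^2)^{v^2}$ Latin squares \cite[Chapter~17]{vLW}, so we can take $b=2$.

(c) The symmetric group of $[v]$ acts transitively on the $\ell$-sets. Put $Q=\binom\ell t$ and $D=\binom{v-t}{\ell-t}$. Each system has $k=\binom vt/Q$ blocks, and the marginals are $1/D$. Keevash \cite{Kee} proved that the number of systems is $((1+o(1))e^{1-Q}D)^k$. So we can take $b=Q$ for large $v$.
\end{proof}

\section{Comments}\label{s:comments}

\subsection{Comparison with earlier work}\label{ss:earlier}
The closest results are the lower halves of sandwich theorems. Kim and Vu \cite{KV} embedded a binomial random graph in a random regular graph, and Dudek, Frieze, Ruci\'nski and \v Sileikis \cite{DFRS} extended this to a wider range of degrees and to hypergraphs. Behague, I\v lkovi\v c and Montgomery \cite{BIM} proved the two-sided conjecture for graphs. These arguments are tailored to the model. For example, \cite{DFRS} exposes edges one at a time and uses switchings to show that all the conditional probabilities stay close to uniform. Such control is not available for a general spread set, whose posteriors can vanish. We need only a bound on their truncated means, and independence between the samples supplies the concentration.

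Liggett, Schonmann and Stacey \cite{LSS} proved that finite-range dependent fields of high density dominate product measures. For strongly Rayleigh measures, Kyng and Song \cite{KS} proved a matrix Chernoff bound, and deduced that polylogarithmically many random spanning trees form a spectral sparsifier. Corollary~\ref{c:examples} compares unions of such samples with independent sampling for all increasing properties at once.

Two ingredients of our proof are adapted from known ideas. Lemma~\ref{l:coupling} is a discrete form of Meyer's time change for point processes \cite{Mey}, and it is close to the soft local times of Popov and Teixeira \cite{PoT}. Controlling a posterior through the entropy of a sparse observation is the idea behind the pinning lemmas of Montanari \cite{Mon} and of Raghavendra and Tan \cite{RT}. The view of a spread set as a signal, studied through its posterior, comes from \cite{MNSZ}. There the observation adds elements to the signal, whereas ours deletes them. The new steps are the truncation at $(1+\epsilon)p_x$ in Lemma~\ref{l:average} and the passage to a bound for every element in Theorem~\ref{thm:medium}.

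Our results are one-sided. They do not place the union inside a product set, and they do not determine the best constant in the original spread lemma.

\subsection{Examples}\label{ss:examples}
We finish with four examples. In the first three, $\bV\sim\Q_p$ and $n=pN$.

\subsubsection*{The constant in \textup{(ii)}}
Let $\kappa>1$ and $p\le1/2$. Split $X$ into $B$ blocks of size $\lceil2(\log B)/p\rceil$, where $B\to\infty$, so that $\log n=(1+o(1))\log B$. To form $\bH$, activate each block independently with probability $1/\kappa$, and keep each element of an active block independently with probability $p$. This set is $p$-spread, with marginals $p/\kappa$.

The set $\bV$ meets every block with probability at least $1-1/B$. Now fix $\gamma\in(0,1)$ and suppose $m\le(1-\gamma)\log B/\log\frac\kappa{\kappa-1}$. Each block is inactive in all $m$ samples with probability at least $B^{\gamma-1}$, so the union misses some block with probability at least $1-\exp(-B^\gamma)$. Under any coupling, therefore, the union contains $\bV$ with probability $o(1)$. This matches (ii) for fixed $\kappa$. It also matches (ii) as $\kappa\to\infty$, since then $\log\frac\kappa{\kappa-1}\sim1/\kappa$.

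\subsubsection*{The order in \textup{(iii)}}
Take $n$ blocks of size $n$, put $p=1/n$, and let $\bH$ consist of one independent uniform element from each block. Then $\kappa=1$. With high probability, $\bV$ has at least $(1-o(1))\log n/\log\log n$ elements in some block. Each sample covers at most one of them.

\subsubsection*{The term $\kappa\log\kappa$ in \textup{(i)}}
Let $N=j\ge2$ and $p=1/j$. Let $\bH=X$ with probability $p^j$, and $\bH=\varnothing$ otherwise. Then $\bH$ is $p$-spread with $\kappa=j^{j-1}$. Suppose that the union of $m$ samples $\frac12$-covers $\Q_p$, and let $E$ be the event that the union is $X$. By the Cauchy--Schwarz inequality,
\[
\tfrac12\le\E\big[|\bV|\,\mathbf 1_E\big]\le\big(\E|\bV|^2\cdot\PP(E)\big)^{1/2}\le(2mp^j)^{1/2}\,.
\]
Hence $m\ge j\kappa/8$, which has order $\kappa\log\kappa/\log\log\kappa$. Here $n=1$. Taking independent copies of this construction on $n$ disjoint blocks, and applying the same inequality in one block, gives the same lower bound for every $n$.

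\subsubsection*{The term $\log(2N)$ in Corollary~\ref{c:noise}}
Let $\mathscr A$ consist of $k^k$ disjoint blocks of size $k$, and let $\bH$ consist of one independent uniform element from each block. The uniform measure on $\mathscr A$ is $(1/k)$-spread, so we may take $p=q=1/k$ and $\kappa=1$. Yet fewer than $k$ samples never contain a block, and $k$ has order $\log N/\log\log N$. So with dependent noise, the logarithm in the spread lemma cannot depend on $k$ alone.

\end{document}
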